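# A Short Proof of the Bi-criteria Guarantee for Adaptive Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aggarwal, Deshpande and Kannan proved that $\lceil 16(k+\sqrt k)\rceil$ steps of adaptive ($D^2$) sampling give a 20-approximation to the optimal $k$-means cost with probability at least $0.03$. We give a short, self-contained proof that tracks a single quantity: the sum of the approximation ratios of the optimal clusters, each capped at 4. This sum lies in $[0,4k]$, and one sample lowers it by at least $1-4\,\mathrm{OPT}/(\text{current cost})$ in expectation. The theorem follows by telescoping, with success probability $11/16$. The same inequality gives a $(4+\epsilon)$-approximation from $O(k/\epsilon)$ samples.

## 1 Introduction

An instance of $k$-means clustering consists of a set $X\subseteq\mathbb R^d$ of $n$ points and an integer $k\ge1$. For $A\subseteq X$ and a finite nonempty set of centers $C\subseteq\mathbb R^d$, write

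$$\phi_A(C)=\sum_{x\in A}\min_{c\in C}\|x-c\|^2,\qquad \phi(C)=\phi_X(C).$$

The goal is to minimize $\phi(C)$ using $k$ centers. Fix an optimal solution $C_{OPT}$ and group the points by their nearest center in it, breaking ties arbitrarily. The word *cluster* will always mean one of these at most $k$ nonempty groups. We put $\mathrm{OPT}=\phi(C_{OPT})$ and $\mathrm{OPT}_A=\phi_A(C_{OPT})$.

A *bi-criteria* approximation may use more than $k$ centers, but its cost is still compared with $\mathrm{OPT}$.

### 1.1 Previous Work

Adaptive sampling draws each new center from $X$ with probability proportional to its squared distance from the earlier centers. Arthur and Vassilvitskii [AV07] showed that $k$ draws give an $O(\log k)$-approximation in expectation. Aggarwal, Deshpande and Kannan [ADK09] showed that $O(k)$ draws give a constant factor with constant probability. This is the theorem we reprove.

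The proof in [ADK09] calls a cluster *bad* if it costs more than ten times its optimum. It shows that bad clusters carry half the sampling weight as long as the total cost exceeds $20\,\mathrm{OPT}$. It then estimates the size and weight of a ball around the mean of a bad cluster, optimizes the radius, and finishes with the Azuma–Hoeffding inequality. Hsu and Telgarsky [HT16, Appendix C.2] carry this scheme over to more general objectives.

The shortest earlier route that we know replaces the ball by the *first-hit lemma* [AV07, Lemma 3.2]: given that the new center falls in $A$, the expected cost of $A$ is at most $8\,\mathrm{OPT}_A$. By Markov's inequality, a sample from a bad cluster then repairs it with probability at least $1/5$. Rozhoň [Roz20, Lemma 3] argues this way for $k$-means$\|$. One still has to bound the weight of the bad clusters and count the repairs. A variant in [Roz26, Lemma 5] combines the first-hit lemma with a coupling to coin tosses.

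Longer arguments give guarantees in expectation. These are due to Wei [Wei16], to Makarychev, Reddy and Shan [MRS20], who lowered the first-hit constant to the optimal value 5, and to Kaplan and Naori [KN26]. Reddy [Red26] determined the exact expected ratio for $k$ draws.

### 1.2 Our Results

In Section 2, we prove Theorem 1 of [ADK09] from the parallel axis identity and one lemma, whose proof is about as long as that of the first-hit lemma alone. We need no first-hit estimate, no separate bound on the weight of bad clusters, and no concentration inequality. The argument also proves Theorem 3 of [ADK09], the $(4+\epsilon)$-approximation, without its factor of $\log(1/\epsilon)$ in the number of samples. Markov's inequality applied to the first-hit lemma gives nothing below the factor 5.

The contribution is the proof: the bounds of [KN26] already imply better constants. Our potential is a fractional version of the number of bad clusters in [ADK09]. It gives each sample partial credit according to how good a center it is, and this lets one inequality do the work of the separate estimates above. We have not seen this potential used before. Its two geometric ingredients, (1) and (3) below, come from the proofs of Lemmas 3.1 and 3.2 of [AV07]. Related ways of weighting points by their quality as centers appear in the balancing method of [KN26] and the deficit terms of [Red26].

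In Section 3, we recall the standard reduction from $O(k)$ centers to $k$. Section 2 does not depend on it.

## 2 Bi-criteria Approximation by a Capped Potential

> **Adaptive sampling**
>
> **Input:** $X\subseteq\mathbb R^d$ and a number of steps $t\ge1$.
>
> 1. Let $S_1$ consist of one uniformly random point of $X$.
> 2. For $i=1,\dots,t-1$, draw $x\in X$ with probability $\phi_{\{x\}}(S_i)/\phi(S_i)$ and set $S_{i+1}=S_i\cup\{x\}$. If $\phi(S_i)=0$, set $S_{i+1}=S_i$ instead.
>
> **Output:** $S_t$.

**Theorem 1.** *For all $t\ge1$ and $\alpha>4$,*

$$\Pr\big(\phi(S_t)>\alpha\,\mathrm{OPT}\big)\le\frac{4k}{t\,(1-4/\alpha)}.$$

*In particular, for $t=\lceil16(k+\sqrt k)\rceil$ the algorithm runs in $O(nkd)$ time and satisfies $\phi(S_t)\le20\,\mathrm{OPT}$ with probability at least $11/16$. The best of $\lceil\log_2(1/\delta)\rceil$ independent runs does so with probability at least $1-\delta$.*

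We begin with a standard identity. If $A$ has $m$ points and mean $\mu$, then for every $z\in\mathbb R^d$,

$$\phi_A(\{z\})=\phi_A(\{\mu\})+m\|z-\mu\|^2,$$

as one sees by expanding $\|(x-\mu)-(z-\mu)\|^2$ and summing over $x\in A$. Hence the optimal center of a cluster $A$ is its mean, and averaging over $z\in A$ gives

$$\frac1m\sum_{z\in A}\phi_A(\{z\})=2\,\mathrm{OPT}_A. \tag{1}$$

Define the *capped ratio* of a cluster $A$, and the *potential*, by

$$\rho_A(S)=\min\left\{4,\ \frac{\phi_A(S)}{\mathrm{OPT}_A}\right\},\qquad \Psi(S)=\sum_{\text{clusters }A}\rho_A(S).$$

Here we read $0/0$ as $0$, and $a/0$ as $\infty$ for $a>0$. Thus $0\le\Psi\le4k$, and adding a center never increases any $\rho_A$.

**Lemma 1.** *Let $S$ be a nonempty set of centers, and let $D(x)$ be the distance from $x$ to $S$. Every cluster $A$ satisfies*

$$\sum_{x\in A}D(x)^2\,\big(\rho_A(S)-\rho_A(S\cup\{x\})\big)\ \ge\ \phi_A(S)-4\,\mathrm{OPT}_A. \tag{2}$$

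*Proof.* The left side is nonnegative, so we may assume $\phi_A(S)>4\,\mathrm{OPT}_A$. Then $\rho_A(S)=4$. If $\mathrm{OPT}_A=0$, the points of $A$ coincide and the left side is $4\phi_A(S)$. Otherwise, rescale so that $\mathrm{OPT}_A=1$.

Let $m=|A|$. For $x\in A$, put

$$c_x=\phi_A(\{x\}),\qquad g_x=\max\{4-c_x,\,0\}.$$

Adding $x$ lowers $\rho_A$ by at least $g_x$. By (1), the $c_x$ have average 2, so the $g_x$ have average at least 2. Also $g_xc_x\le4$, since $(4-c)c\le4$ for every real $c$.

The triangle inequality gives $D(y)^2\le2D(x)^2+2\|x-y\|^2$. Summing over $y\in A$,

$$\phi_A(S)\le2m\,D(x)^2+2c_x. \tag{3}$$

Multiply (3) by $g_x$ and average over $x\in A$ to get

$$2\,\phi_A(S)\le2\sum_{x\in A}D(x)^2g_x+8.$$

So $\sum_{x\in A}D(x)^2g_x\ge\phi_A(S)-4$, which implies (2). ∎

*Proof of Theorem 1.* When $\phi(S_i)>0$, the next point $x$ is drawn with probability $D(x)^2/\phi(S_i)$. It lowers $\Psi$ by at least as much as it lowers the capped ratio of its own cluster. Summing (2) over the clusters and dividing by $\phi(S_i)$ therefore gives

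$$\mathsf E\big[\Psi(S_i)-\Psi(S_{i+1})\mid S_i\big]\ \ge\ 1-\frac{4\,\mathrm{OPT}}{\phi(S_i)}. \tag{4}$$

Let $p=\Pr(\phi(S_t)>\alpha\,\mathrm{OPT})$. For the analysis, run one more step to define $S_{t+1}$. Costs never increase, so for each $i\le t$ the event $\phi(S_i)>\alpha\,\mathrm{OPT}$ has probability at least $p$. On that event, (4) is at least $1-4/\alpha$. Off it, the drop in $\Psi$ is still nonnegative. Hence

$$4k\ \ge\ \sum_{i=1}^{t}\mathsf E\big[\Psi(S_i)-\Psi(S_{i+1})\big]\ \ge\ t\,p\,(1-4/\alpha),$$

which is the claimed bound.

For $\alpha=20$ and $t\ge16k$, this gives $p\le5k/t\le5/16$. All of $r$ independent runs fail with probability at most $(5/16)^r\le2^{-r}$. Each step takes $O(nd)$ time if we maintain the distances $D(x)$. ∎

Taking $\alpha=4+\epsilon$ in Theorem 1 gives the second guarantee of [ADK09], with fewer samples.

**Theorem 2.** *For $\epsilon>0$ and $t\ge8k(1+4/\epsilon)$, we have $\phi(S_t)\le(4+\epsilon)\,\mathrm{OPT}$ with probability at least $1/2$.*

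## 3 Reducing to k Centers

This section restates a known reduction [GMM+03, ADK09] for completeness. Let $S=S_t$. Move each $x\in X$ to a nearest point $s(x)\in S$, and let

$$\phi'(C)=\sum_{x\in X}\min_{c\in C}\|s(x)-c\|^2.$$

This is a weighted $k$-means objective on at most $t$ points.

**Proposition 1.** *Suppose $C\subseteq S$ minimizes $\phi'$ to within a factor $\beta$ among subsets of $S$ of size at most $k$. Then*

$$\phi(C)\le(16\beta+2)\,\phi(S)+16\beta\,\mathrm{OPT}.$$

*Proof.* Replace each center of $C_{OPT}$ by a nearest point of $S$. This at most doubles its distance to any point of $S$, so $\phi'(C)\le4\beta\,\phi'(C_{OPT})$. The squared triangle inequality, applied to each pair $x,s(x)$, gives

$$\phi(C)\le2\phi(S)+2\phi'(C),\qquad \phi'(C_{OPT})\le2\phi(S)+2\,\mathrm{OPT}.$$

Combining the three inequalities proves the claim. ∎

Taking $\beta=1$ shows that whenever $\phi(S)\le20\,\mathrm{OPT}$, some $k$ or fewer of the sampled points give a constant factor approximation. To find such a subset, one can run any constant factor algorithm for the weighted discrete problem on these $O(k)$ points. The LP-based methods of [JV01, CGTS02] are used for this step in [ADK09].

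## 4 Conclusion

The bi-criteria guarantee for adaptive sampling follows from the single estimate (4) and the bound $0\le\Psi\le4k$. The proof allows an arbitrary first center, and it shows that $6k$ samples already give the factor 20 with probability at least $1/6$. It gives no information when $t\le4k$, and it does not bound the expected cost. For those questions, the finer analyses of [Wei16, MRS20, KN26] apply.
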